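# Optimal Rates for Common and Distinctive Pattern Analysis with Known and Unknown Row Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common and distinctive pattern analysis (CDPA) summarizes two high-dimensional datasets by a common-pattern matrix and the proportion of signal variance it explains. The consistency theorem of Shu and Qu requires a known matching between the variables and separated principal angles. We remove both requirements and show that their matrix estimator has an error of at most the square of their bound, which is minimax optimal. For the explained variance, the matching changes the rate. Consider $n$ samples, $p$ variables and signal-to-noise ratio SNR, with noise uncorrelated with both signals. When the matching is known, the minimax rate is $n^{-1/2}$, even where the matrix cannot be estimated consistently. When it is unknown, no estimator improves on $n^{-1/2}+(n\,\mathrm{SNR}\log p)^{-1/2}$. For $p$ polynomial in $n$, a local deconvolution estimator attains this rate whenever there is one common factor, and in an explicit regime for any number of common factors.

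## 1 Introduction

Studies in genomics and brain imaging routinely measure two large sets of variables on the same subjects. JIVE [10], AJIVE [6] and D-CCA [17] identify the latent factors that such datasets share. The CDPA of Shu and Qu [15] also extracts what the two matrices of factor loadings share. It returns a common-pattern matrix $C$ and its explained proportion of signal variance $\tau$. Comparing loadings requires pairing the variables, and when no pairing is given, CDPA chooses the one that best aligns the loading spaces.

The main statistical result for CDPA is Theorem 2 of [15]. Its rate is inherited from D-CCA, which was extended to more datasets in [16]. Minimax theory has since been developed for the shared subspace of JIVE by Yang and Ma [22] and by Song, Yang and Ma [18], who attain the two-view rate by bias correction. Their target involves neither a common pattern of loadings nor a matching. We know of no sharper result for CDPA than that of [15].

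Three questions remain. (i) Is the rate for $C$ sharp, and must the principal angles be separated? (ii) Can $\tau$ be estimated more accurately than $C$? (iii) What is lost when the matching is learned from the data, as in the genomic application of [15]? The table gives our answers for $p_1=p_2=p$ and $\epsilon\asymp(n\,\mathrm{SNR})^{-1/2}$. Matrix errors are measured in $n^{-1/2}\|\cdot\|_F$, and the losses for unknown matching are defined in (4).

| Target | Matching | Bound in [15] | Minimax rate |
|---|---|---|---|
| $C$ | known | $(n^{-1/2}+\epsilon\sqrt{\log p})^{1/2}$ | $n^{-1/2}+\epsilon$ |
| $C$ | unknown | none | $n^{-1/2}+\epsilon$ |
| $\tau$ | known | $(n^{-1/2}+\epsilon\sqrt{\log p})^{1/2}$ | $n^{-1/2}$ |
| $\tau$ | unknown | none | $n^{-1/2}+\epsilon/\sqrt{\log p}$ |

The first two rows hold under weaker assumptions than those of [15]. The last two need one additional uncorrelatedness condition. The last row is sharp in the regimes of Remark 4, and within a factor $\sqrt{\log p}$ elsewhere.

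Several of our tools are borrowed. The geometry of two projections is classical [7], as is removing quadratic bias by sample splitting [23]. Our deconvolution step adapts the localization of Han, Jiao and Weissman [8] and the complex combinations of replicates of Stefanski and coauthors [12, 19]. Logarithmic rates are familiar in Wasserstein deconvolution [4, 5, 13]. Here the errors are non-Gaussian and dependent across rows, with unknown covariance. The last lower bound reduces row matching to the estimation of an $\ell_1$ norm, whose difficulty was established in [3, 9].

Section 2 reviews CDPA. Section 3 presents the estimators and theorems, and Section 4 discusses what is left open. All proofs are in the Appendix.

## 2 Preliminaries

For $k=1,2$ we observe $Y_k=X_k+E_k\in\mathbb R^{p_k\times n}$. The columns are $n$ i.i.d. copies, jointly over $k$, of the mean-zero vectors $y_k=x_k+e_k$. Let $\Sigma_k=\operatorname{cov}(x_k)$ have rank $r_k$ and smallest nonzero eigenvalue $\lambda_k$, and put $s_k=(\operatorname{tr}\Sigma_k)^{1/2}$. Let $r\ge1$ be the rank of $\operatorname{cov}(x_1,x_2)$. As in [15, Theorem 2], the three ranks are fixed and given.

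**Notation.** We take $p_1\ge p_2$ and pad matrices of the second dataset with zero rows when needed. The set of $p_1\times p_1$ permutation matrices is $\mathcal P$, and $\Pi(M)$ is the orthogonal projection onto the column space of $M$. The constants $K,c>0$, and those in $\lesssim$, depend only on the ranks and on the constant $\kappa$ below. We abbreviate "with probability tending to one" to w.h.p. Stochastic orders hold as $n\to\infty$ along every sequence of models satisfying the assumptions, and hence uniformly.

### 2.1 The CDPA decomposition

Let $z_k=(z_{k1},\dots,z_{kr})^\top$ be the canonical variables of $x_1$ and $x_2$, with correlations $\rho_1\ge\dots\ge\rho_r>0$. Put $B_k=\operatorname{cov}(x_k,z_k)$ and
$$a(x)=\tfrac12\Big\{1-\sqrt{(1-x)/(1+x)}\Big\},\qquad c_\ell=a(\rho_\ell)(z_{1\ell}+z_{2\ell}).$$
For $P\in\mathcal P$, let the columns of $V_1,V_2$ be the principal vectors of the column spaces of $B_1$ and $PB_2$, with cosines $\gamma_\ell$. The common-pattern vector is
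$$\boldsymbol c(P)=(V_1+V_2)\operatorname{diag}\{a(\gamma_\ell)\}\,\frac12\Big(\frac{V_1^\top B_1}{s_1}+\frac{V_2^\top PB_2}{s_2}\Big)(c_1,\dots,c_r)^\top. \tag{1}$$
Its sample matrix is $C(P)$, with scaled versions $C^{(k)}(P)=s_kC(P)$. The explained variance is $\tau(P)=\operatorname{tr}\operatorname{cov}\{\boldsymbol c(P)\}$.

For unpaired variables, CDPA uses a maximizer $P_*$ of
$$F(P)=\|Q_1^\top PQ_2\|_F^2=\operatorname{tr}\{\Pi(B_1)P\,\Pi(B_2)P^\top\},$$
where $Q_k$ is an orthonormal basis of the column space of $B_k$. Write $\operatorname{gap}(P)=F(P_*)-F(P)$.

### 2.2 The plug-in estimator

The denoised matrix $\widehat X_k$ of [15] keeps the leading $r_k$ singular components of $Y_k$ and replaces each $\sigma_\ell(Y_k)$ by
$$\Big\{\sigma_\ell^2(Y_k)-\frac{p_k\sum_{j>r_k}\sigma_j^2(Y_k)}{np_k-nr_k-p_kr_k}\Big\}_+^{1/2}. \tag{2}$$
Applying Section 2.1 to $\widehat X_1,\widehat X_2$, with sample second moments and $r$ canonical pairs, gives $\widehat C(P)$, $\widehat C^{(k)}(P)$, $\widehat F(P)$ and $\hat\tau(P)=\|\widehat C(P)\|_F^2/n$. We set $\widehat C=0$ if some $\widehat X_k=0$.

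Let $\mathrm{SNR}_k=s_k^2/\operatorname{tr}\operatorname{cov}(e_k)$ and $\delta_\theta=\{n^{-1/2}+\sum_k\sqrt{\log p_k/(n\,\mathrm{SNR}_k)}\}\wedge1$. Suppose that $P$ is prespecified and the distinct values among $0,\gamma_1,\dots,\gamma_r$ are separated. Theorem 2 of [15] then gives
$$\frac{\|\widehat C-C\|_\star^2}{\frac12\sum_j\|X_j/s_j\|_\star^2}\vee\frac{\|\widehat C^{(k)}-C^{(k)}\|_\star^2}{\|X_k\|_\star^2}=O_P(\delta_\theta),\qquad|\hat\tau-\tau|=O_P(\delta_\theta^{1/2}), \tag{3}$$
where $\|\cdot\|_\star$ is the Frobenius or the spectral norm.

## 3 Optimal Estimation

Define $\epsilon_k=\{p_k/(n\lambda_k)\}^{1/2}$ and
$$\delta=\frac1{\sqrt n}+\epsilon_1+\epsilon_2,\qquad\eta=\frac1{\sqrt n}+\sum_{k=1}^2\frac{\epsilon_k}{\sqrt{\log\{e+n\wedge(p_k\epsilon_k^r)\}}}.$$

**Assumption 1.** There is a constant $\kappa\ge4$ such that the following hold for $k=1,2$.

(I) $\|\Sigma_k\|_2\le\kappa\lambda_k$ and $\rho_r\ge1/\kappa$. Also, $Ew^4\le\kappa(Ew^2)^2$ for every linear form $w$ in $(x_1,x_2)$.

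(II) $p_k\ge n/\kappa$, $\operatorname{cov}(x_k,e_k)=0$ and $\|\operatorname{cov}(e_k)\|_2\le\kappa$. The vector $y_k$ is a linear image of independent standardized variables with sub-Gaussian norms at most $\kappa$.

**Assumption 2.**

(I) $\sqrt{p_k}\vee(p_k/n)\le\kappa\lambda_k$ for $k=1,2$, and no $\rho_\ell$ lies in $(1-1/\kappa,1)$.

(II) $\operatorname{cov}(x_1,e_2)=0$ and $\operatorname{cov}(x_2,e_1)=0$.

**Remark 1.** The hypotheses of [15] imply Assumptions 1 and 2(I). In particular, their factor spaces do not vary with $n$, which gives the conditions on $\rho_\ell$. In their setting $\epsilon_k^2\asymp1/(n\,\mathrm{SNR}_k)$ and $\delta\lesssim\delta_\theta$. We do not need their conditions on gaps between spikes, entrywise sizes of loadings, or principal angles.

Assumption 2(II) is new and cannot be omitted. Take the Gaussian model $y_k=\sqrt\lambda\,uz_k+e_k$ with $\|u\|=1$, white noise and $\rho_1=1/2$. Decrease $\rho_1$ by $c\lambda^{-1/2}$ and change $\operatorname{cov}(e_2,z_1)$ from $0$ to $cu$. The law of the data is unchanged, but $\tau(I)$ moves by order $\lambda^{-1/2}$, which may be much larger than $n^{-1/2}$.

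### 3.1 The common-pattern matrix

The maximizer $P_*$ can be non-unique and unstable. Theorem 4(iv) shows that $C(P_*)$ has no uniformly consistent estimator at any signal strength. For unknown matching we therefore let an estimator refer to any matching, and charge it for that matching's suboptimality:
$$\mathcal L_C(M)=\min_{P\in\mathcal P}\Big\{\frac{\|M-C(P)\|_F}{\sqrt n}+\operatorname{gap}(P)\Big\},\qquad\mathcal L_\tau(t)=\min_{P\in\mathcal P}\{|t-\tau(P)|+\operatorname{gap}(P)\}. \tag{4}$$

**Theorem 1.** *Let Assumption 1 hold, and let $\widehat P$ satisfy $\widehat F(\widehat P)\ge\max_P\widehat F(P)-r/n$.*

*(i) We have*
$$\max_{P\in\mathcal P}\Big\{\frac{\|\widehat C(P)-C(P)\|_F}{\sqrt n}+|\hat\tau(P)-\tau(P)|+|\widehat F(P)-F(P)|\Big\}=O_P(\delta).$$
*Both ratios in (3) are $O_P(\delta^2)$, simultaneously for all $P$.*

*(ii) $\mathcal L_C\{\widehat C(\widehat P)\}=O_P(\delta)$.*

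*(iii) Suppose that, for all $P$,*
$$\kappa\operatorname{gap}(P)\ge d(P)^2,\qquad d(P):=\|(P-P_*)Q_2\|_F+\|(P-P_*)^\top Q_1\|_F. \tag{5}$$
*Then $n^{-1/2}\|\widehat C(\widehat P)-C(P_*)\|_F=O_P(\delta)$.*

Condition (5) is a quadratic growth condition of the kind used for transport maps [11]. Part (iii) does not require $\widehat P=P_*$.

**Remark 2.** A suitable $\widehat P$ is computable in polynomial time by a standard reduction to linear assignment (compare [2, 21]). For each $M$ in an $n^{-1/2}$-net of the unit Frobenius sphere of $\mathbb R^{r\times r}$, maximize $\operatorname{tr}(M^\top\widehat Q_1^\top P\widehat Q_2)$ over $P$. The best of these permutations has $\widehat F\ge\{1-1/(2n)\}^2\max\widehat F\ge\max\widehat F-r/n$.

### 3.2 The explained variance

Let $g(t)=0$ on $[0,1]$ and $g(t)=1-\sqrt{(2-t)/t}$ on $[1,2]$. Define
$$\Psi(M_1,M_2)=g\{\Pi(M_1)+\Pi(M_2)\}\,\frac{M_1+M_2}{2}\,g\{\Pi(M_1^\top)+\Pi(M_2^\top)\}.$$
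For $N=[N_1,N_2]$ with two blocks of $r$ columns and $Z=[Z_1;Z_2]$ with two blocks of $r$ rows, put $\mathcal T(N,Z)=\|\Psi(N_1Z_1,N_2Z_2)\|_F^2$. Lemma A1 shows that
$$\tau(P)=\mathcal T\big([B_1/s_1,\ PB_2/s_2],\ \Omega^{1/2}\big),\qquad\Omega=\operatorname{cov}([z_1;z_2]). \tag{6}$$
Both of our estimators start from the following steps. An estimator is set to zero if a step is undefined.

**Algorithm 1 (Replicated loading estimates).**

1. Form five disjoint folds of size $n_0=\lfloor n/5\rfloor$. Let $\widehat U_k$ contain the leading $r_k$ left singular vectors of dataset $k$ on fold 1.
2. On fold 2, perform uncentered sample CCA of $\widehat U_1^\top y_1$ and $\widehat U_2^\top y_2$. Write the full ordered sets of canonical variables as $w_k=W_k^\top y_k\in\mathbb R^{r_k}$.
3. Let $\widehat\Omega$ be the joint second-moment matrix, on fold 2, of the first $r$ entries of $w_1$ and of $w_2$. Set its eigenvalues below $n^{-1/4}$ to zero, and let $\widetilde Z$ be the square root of the result.
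4. On each fold $\nu=3,4,5$, regress $y_k$ on $w_k$ by least squares. Call the coefficient matrix $\widehat L_k^{(\nu)}$ and its first $r$ columns $\widehat B_k^{(\nu)}$. Put $\tilde s_k^2=\operatorname{tr}(\widehat L_k^{(3)\top}\widehat L_k^{(4)})$.

For known $P$, let $\widehat N^{(\nu)}=[\widehat B_1^{(\nu)}/\tilde s_1,\ P\widehat B_2^{(\nu)}/\tilde s_2]$. Symmetrize $\widehat N^{(3)\top}\widehat N^{(4)}$, and let $\widetilde N$ be the square root of its positive part. Define $\tilde\tau(P)=\mathcal T(\widetilde N,\widetilde Z)$.

**Theorem 2.** *Under Assumptions 1 and 2, $|\tilde\tau(P)-\tau(P)|=O_P(n^{-1/2})$ for every deterministic $P$.*

For unknown matching, only the unordered collection of rows of each loading matrix matters. This collection can be estimated more accurately than the labelled rows. For $b=(b_j)_{j\in J}$ with $b_j\in\mathbb R^r$, write $\phi_b(t)=|J|^{-1}\sum_j\exp(\mathrm it^\top b_j)$. Let $\omega=(1+\mathrm i)/2$.

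**Algorithm 2 (Local deconvolution for dataset $k$).**

1. Let $\hat\mu_j^{(\nu)}$, $j\le p_k$, be the rows of $\sqrt{n_0}\,\widehat B_k^{(\nu)}$. Partition $\mathbb R^r$ into a grid of unit cubes, and group the indices $j$ by the cube containing $\hat\mu_j^{(5)}$.
2. For a group $J$ of size $m\ge1$ with cube center $o$, put $T^2=1+c_0\log(m\wedge n_0)$ and
$$\hat\phi(t)=\frac1m\sum_{j\in J}\exp\{\mathrm it^\top(\omega\hat\mu_j^{(3)}+\bar\omega\hat\mu_j^{(4)}-o)\}.$$
3. Let $\check b$ minimize
$$H(b)=T^{2+r/2}\|\hat\phi-\phi_b\|_{L^2(\|t\|\le T)}+\frac1{mT^2}\sum_{j\in J}\|b_j\|^4,$$
and set $\check\mu_j=o+\check b_j$ for $j\in J$.
4. Let $\check N_k$ have rows $\check\mu_j/(\sqrt{n_0}\,\tilde s_k)$.

Define $\check\tau(P)=\mathcal T([\check N_1,P\check N_2],\widetilde Z)$ and $\check F(P)=\operatorname{tr}\{\Pi(\check N_1)P\,\Pi(\check N_2)P^\top\}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $c_0>0$ small enough in terms of $\kappa$ and the ranks. There are random $P_1,P_2\in\mathcal P$ such that*
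$$\max_{P\in\mathcal P}\big\{|\check\tau(P)-\tau(P_1PP_2^\top)|+|\check F(P)-F(P_1PP_2^\top)|\big\}=O_P(\eta). \tag{7}$$
*Consequently, if $\check F(\check P)\ge\max_P\check F(P)-r/n$, then*
$$\mathcal L_\tau\{\check\tau(\check P)\}=O_P(\eta),\qquad\big|\max_P\check\tau(P)-\max_P\tau(P)\big|=O_P(\eta).$$

**Remark 3.** For $r=1$ this controls the ordinary absolute error, with no growth condition. Put $h(x)=1-\sqrt{1-x^2}$, and choose the sign of $x_2$ that gives the larger explained variance, as suggested in [15, Remark 2]. By (1), that variance is
$$\tfrac14h(\rho_1)\,h\{F(P)^{1/2}\}\,(\|B_1\|_F/s_1+\|B_2\|_F/s_2)^2.$$
It increases with $F(P)$, so its value at $P_*$ is the maximum over matchings and signs. Theorem 3, applied to $(Y_1,\pm Y_2)$, estimates this value with error $O_P(\eta)$.

### 3.3 Minimax lower bounds

Let $p_1=p_2=p\ge n/\kappa$ and $\sqrt p\vee(p/n)\le\kappa\lambda$, and put $\epsilon=\{p/(n\lambda)\}^{1/2}$. For any fixed ranks, let $\mathcal G$ be the class of Gaussian models with these properties:

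- the noise is standard white noise, independent of the signals;
- the nonzero eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[\lambda,2\lambda]$;
- all $\rho_\ell$ lie in $[1/4,3/4]$.

These models satisfy Assumptions 1 and 2.

**Theorem 4.** *There is $c>0$ such that, for large $n$ and any estimators $\bar C$ and $\bar\tau$, each inequality below has probability at least $c$ under some model in $\mathcal G$.*

*(i) $n^{-1/2}\|\bar C-C(I)\|_F\ge c(n^{-1/2}+\epsilon)$, and likewise $\mathcal L_C(\bar C)\ge c(n^{-1/2}+\epsilon)$.*

*(ii) $|\bar\tau-\tau(I)|\ge cn^{-1/2}$.*

*(iii) $\mathcal L_\tau(\bar\tau)\ge c(n^{-1/2}+\epsilon/\sqrt{\log p})$.*

*(iv) $\min_{P:\operatorname{gap}(P)=0}n^{-1/2}\|\bar C-C(P)\|_F\ge c$.*

**Remark 4.** Parts (i) and (ii) show that the matrix rates in Theorem 1(i)–(ii) and the rate in Theorem 2 are optimal. Now suppose that $p$ is polynomial in $n$. Part (iii) matches Theorem 3 when $\epsilon\lesssim n^{-1/2}$, and also when $p\epsilon^r\ge n^c$ for some fixed $c>0$. These two cases cover every signal strength if $p\ge n^{r/2+c}$, and thus always if $r=1$. Since $\mathcal L_\tau(t)\le|t-\tau(P_*)|$, part (iii) also bounds the ordinary error.

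At the boundary $n\,\mathrm{SNR}\asymp1$, which [15] allows, the bound (3) does not vanish. There, for every $r$, the matrix has no uniformly consistent estimator. The rate for $\tau$ is $n^{-1/2}$ with known matching and $(\log p)^{-1/2}$ without it.

## 4 Discussion

Under the losses (4), learning the matching leaves the rate for the common-pattern matrix unchanged. For the explained variance it can turn a parametric rate into a logarithmic one.

Outside the regimes of Remark 4, our bounds for $\mathcal L_\tau$ differ by a factor of up to $\sqrt{\log p}$, and we have not determined the exact rate. The lower bounds treat datasets of equal dimension and strength. We make no claim about the computational cost of Algorithm 2, and we have not studied the new estimators numerically.

## Appendix: Theoretical Proofs

### A.1 Preparatory lemmas

We use two matrix facts.

**(F1)** If $\varphi$ is $L$-Lipschitz on the union of the spectra of symmetric $A$ and $B$, then $\|\varphi(A)-\varphi(B)\|_F\le L\|A-B\|_F$. If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|_2\le\|A-B\|_2^{1/2}$. See [2].

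**(F2)** If $\operatorname{rank}M=q\ge\operatorname{rank}M'$, then
$$\|\Pi(M')-\Pi(M)\|_F\le\sqrt2\,\|\{I-\Pi(M')\}(M-M')M^\dagger\|_F\le\sqrt2\,\|M'-M\|_F/\sigma_q(M).$$
For arbitrary $M'$, applying this to its best rank-$q$ approximation bounds the perturbation of its leading singular spaces, with an extra factor 2.

Let $\xi$ be a vector whose entries are an orthonormal basis of the span of the entries of $x_1$ and $x_2$. Write $x_k=\Gamma_k\xi$. Let $R_1$ and $R_2$ project onto the leading $r$ left and right singular vectors of $\Pi(\Gamma_1^\top)\Pi(\Gamma_2^\top)$, and put
$$M_k=\Gamma_kR_k/\|\Gamma_k\|_F. \tag{A1}$$
Then $\|M_k\|_F\le1$ and $\sigma_r(M_k)\ge(\kappa r_k)^{-1/2}$.

**Lemma A1.** *We have $\boldsymbol c(P)=\Psi(M_1,PM_2)\xi$. The value $\mathcal T(N,Z)$ depends only on $N^\top N$ and $ZZ^\top$. Formula (6) holds even if each $z_k$ is replaced by another orthonormal basis of its span.*

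*Proof.* Let $v_1,v_2$ be a principal pair, with cosine $\gamma$, for the ranges of two projections $\Pi_1,\Pi_2$. Then $(\Pi_1+\Pi_2)(v_1\pm v_2)=(1\pm\gamma)(v_1\pm v_2)$. Hence
$$g(\Pi_1+\Pi_2)v_k=a(\gamma)(v_1+v_2),\qquad k=1,2.$$
Write $z_k=Z_k\xi$. The rows of $Z_1,Z_2$ are principal pairs, $R_k=Z_k^\top Z_k$, and $M_k=B_kZ_k/s_k$. The display gives $(c_1,\dots,c_r)^\top=Z_kg(R_1+R_2)\xi$ for both $k$. Applying it also to the loading spaces turns (1) into the first claim.

The norm $\|\Psi\|_F$ is unchanged when both arguments are padded with zeros or multiplied on either side by the same orthogonal matrix. This proves the second claim. The third follows because $[Z_1;Z_2][Z_1;Z_2]^\top=\Omega$, and $B_kZ_k$ does not depend on the basis. ∎

Although $g$ is only $1/2$-Hölder at $2$, the map $\Psi$ is Lipschitz.

**Lemma A2.** *Suppose $M_k$ has rank $r$, $\|M_k\|_F\le1$ and $\sigma_r(M_k)\ge\sigma$, and suppose $\operatorname{rank}M_k'\le r$. Then*
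$$\|\Psi(M_1',M_2')-\Psi(M_1,M_2)\|_F\le\frac{11}{\sigma}\sum_k\|M_k'-M_k\|_F.$$

*Proof.* For two projections put $S=\Pi_1+\Pi_2$ and $D=\Pi_1-\Pi_2$. Expanding gives $D^2=S(2I-S)$. Let $g_0=g_1=0$ on $[0,1]$, and on $[1,2]$ let
$$g_0(t)=1-(2-t)^{3/2}t^{-1/2},\qquad g_1(t)=1-1/t.$$
Then $g(t)=g_0(t)-g_1(t)\sqrt{t(2-t)}$, so $g(S)=g_0(S)-g_1(S)|D|$. The functions $g_0$, $g_1$ and $|\cdot|$ have Lipschitz constants $2$, $1$ and $1$. Also $|g_1|\le1/2$ and $\|D\|_2\le1$. By (F1),
$$\|g(S')-g(S)\|_F\le\tfrac72\sum_k\|\Pi_k'-\Pi_k\|_F.$$
Now change the three factors of $\Psi$ one at a time, using $0\le g\le1$ and (F2). The resulting constant is $1/2+7\sqrt2/\sigma\le11/\sigma$. ∎

It follows that perturbing the arguments of (6) by $x\le1$ in Frobenius norm changes $\mathcal T$ by at most $Kx$, uniformly in $P$.

**Lemma A3.** *Let Assumption 1 hold. Let $U_k$ be an orthonormal basis of the column space of $\Sigma_k$, and put $Y^\perp=(I-U_kU_k^\top)Y_k$. For some $0\le t_0\le\kappa p_k$, w.h.p.*
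$$\|Y^{\perp\top}Y^\perp-t_0I\|_2\lesssim\sqrt{np_k}+n.$$
*Moreover, $\|E_k\|_2=O_P(\sqrt{p_k})$.*

*Proof.* Since $Y^\perp=(I-U_kU_k^\top)E_k$, its columns have a covariance of norm at most $\kappa$. Let $t_0$ be the trace of this covariance. For a unit vector $b$, the vector $Y^\perp b$ has the same covariance and is a linear image of independent standardized sub-Gaussian variables. The Hanson–Wright inequality [14] gives
$$P\{|\,\|Y^\perp b\|^2-t_0|>x\}\le2\exp\{-c\min(x^2/p_k,\,x)\}.$$
A union bound over a $1/4$-net of size $9^n$ proves the first claim. The second follows since $E\|U_k^\top E_k\|_F^2\le\kappa r_kn$ and $n\lesssim p_k$. ∎

### A.2 Proof of Theorem 1

For large $n$, the quantity subtracted in (2) is at most $2\|E_k\|_2^2$. Hence $\|\widehat X_k-X_k\|_2\le4\|E_k\|_2$. This difference has bounded rank, so its Frobenius norm is $O_P(\sqrt{p_k})$.

Let $\Xi$ be the sample matrix of $\xi$. The fourth-moment condition gives $\Xi\Xi^\top/n=I+O_P(n^{-1/2})$. Thus $\|\Xi/\sqrt n-O\|_F=O_P(n^{-1/2})$ for a matrix $O$ with orthonormal rows, and
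$$\hat\delta:=\sum_k\lambda_k^{-1/2}\|\widehat X_k/\sqrt n-\Gamma_kO\|_F=O_P(\delta).$$

First suppose that $\hat\delta\le c$, with $c$ small. Then $\widehat X_k$ has rank $r_k$. Define $\widehat R_k$ and $\widehat M_k$ as in (A1), with $\widehat X_k$ in place of $\Gamma_k$. The proof of Lemma A1 gives $\widehat C(P)=\sqrt n\,\Psi(\widehat M_1,P\widehat M_2)$.

By (F2), $\Pi(\widehat X_1^\top)\Pi(\widehat X_2^\top)$ is within $K\hat\delta$ of $O^\top\Pi(\Gamma_1^\top)\Pi(\Gamma_2^\top)O$. The latter has rank $r$ and $r$th singular value $\rho_r\ge1/\kappa$. A second use of (F2) gives $\|\widehat R_k-O^\top R_kO\|_F\lesssim\hat\delta$, and so $\|\widehat M_k-M_kO\|_F\lesssim\hat\delta$. Lemma A2 and (F2) now give
$$\max_P\|\widehat C(P)/\sqrt n-\Psi(M_1,PM_2)O\|_F\lesssim\hat\delta,\qquad\|D_k\|_F\lesssim\hat\delta, \tag{A2}$$
where $D_k=\widehat Q_k\widehat Q_k^\top-Q_kQ_k^\top$.

If $\hat\delta>c$, then (A2) is trivial. Indeed, $\|\widehat C(P)\|_F\le\sqrt n$ in all cases, by the sample version of (1) and $a\le1/2$.

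Since $C(P)=\Psi(M_1,PM_2)\Xi$ and $\tau(P)=\|\Psi(M_1,PM_2)\|_F^2\le1$, the bounds on $\widehat C$ and $\hat\tau$ follow from (A2). The bound on $\widehat F$ follows from
$$(\widehat F-F)(P)=\langle D_1,PQ_2Q_2^\top P^\top\rangle+\langle D_2,P^\top Q_1Q_1^\top P\rangle+\langle D_1,PD_2P^\top\rangle. \tag{A3}$$
The estimated scale $\hat s_k=\|\widehat X_k\|_F/\sqrt n$ satisfies $|\hat s_k/s_k-1|\le\hat\delta$, and $\|X_k\|_\star^2\asymp ns_k^2$ w.h.p. This gives the claim about the ratios and completes (i).

Part (ii) follows from (i), because $\operatorname{gap}(\widehat P)\le2\max_P|\widehat F-F|+r/n$.

For (iii), conditions (5) and (A3) yield
$$d(\widehat P)^2/\kappa\le(\widehat F-F)(\widehat P)-(\widehat F-F)(P_*)+r/n\lesssim\hat\delta\,d(\widehat P)+\hat\delta^2+1/n.$$
Hence $\|(\widehat P-P_*)M_2\|_F\le d(\widehat P)=O_P(\delta)$. Lemma A2 gives $\|C(\widehat P)-C(P_*)\|_F=O_P(\sqrt n\,\delta)$, and (i) finishes the proof. ∎

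### A.3 Proof of Theorem 2

Given folds 1 and 2, write the population regression of $y_k$ on $w_k$ as $y_k=L_kw_k+\psi_k$, where $\operatorname{cov}(\psi_k,w_k)=0$.

**Lemma A4.** *Let Assumptions 1 and 2 hold. There are orthonormal bases $f_k$ of the signal spaces, determined by folds 1 and 2, whose first $r$ entries have the same span as $z_k$. With $A_k=\operatorname{cov}(x_k,f_k)$, and with $B_k$ and $\Omega$ expressed in these bases, they satisfy*
$$\|L_k-A_k\|_F/s_k+\|\operatorname{cov}(w_k)-I\|_F+\|\widetilde Z-\Omega^{1/2}\|_F=O_P(n^{-1/2}).$$
*Moreover, $\|\operatorname{cov}(\psi_k)\|_2\le K$ w.h.p.*

*Proof.* Note that $\lambda_k\gtrsim\sqrt{p_k}\gtrsim\sqrt n$.

*Fold 1.* Let $Y$ be dataset $k$ on this fold. By Lemma A3,
$$Y^\top Y=Y^\top U_kU_k^\top Y+t_0I+o_P(n\lambda_k)$$
in spectral norm. All $r_k$ singular values of $U_k^\top Y$ are of order $\sqrt{n\lambda_k}$ w.h.p. Let $b$ be a unit vector in the leading $r_k$-dimensional right singular space of $Y$. Weyl's inequality gives $\|U_k^\top Yb\|^2\gtrsim n\lambda_k$, while $\|Yb\|^2\lesssim n\lambda_k+p_k\lesssim n\lambda_k$. Therefore $\sigma_{r_k}(U_k^\top\widehat U_k)\ge c$ w.h.p.

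*Fold 2.* Write $x_k=A_k^0f_k^0$ with $\operatorname{cov}(f_k^0)=I$, and put $H_k=\widehat U_k^\top A_k^0$. Then $\|H_k^{-1}\|_2\lesssim\lambda_k^{-1/2}$ w.h.p. Define
$$\tilde f_k=H_k^{-1}\widehat U_k^\top y_k=f_k^0+H_k^{-1}\widehat U_k^\top e_k.$$
All signal–noise covariances vanish. So the joint covariance of $\tilde f_1,\tilde f_2$ differs from that of $f_1^0,f_2^0$ by $O(\lambda_1^{-1}+\lambda_2^{-1})=O(n^{-1/2})$. Their sample second moments add an error $O_P(n^{-1/2})$.

Write $w_k=J_k\tilde f_k$. Since $w_k$ has sample second moment $I$, we have $J_k=O_k+O_P(n^{-1/2})$ with $O_k$ orthogonal. The matrix $O_1\operatorname{cov}(f_1^0,f_2^0)O_2^\top$ has rank $r$, and is within $O_P(n^{-1/2})$ of the ordered diagonal matrix of sample canonical correlations. By (F2), its column and row spaces are within $O_P(n^{-1/2})$ of the span of the first $r$ coordinate vectors. After multiplying each $O_k$ by an orthogonal matrix $I+O_P(n^{-1/2})$, we may assume that they equal this span.

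Set $f_k=O_kf_k^0$. Its first $r$ entries have the required span, and
$$W_k^\top A_k=I+O_P(n^{-1/2}),\qquad\widehat\Omega=\Omega+O_P(n^{-1/2}),\qquad\|W_k\|_2\lesssim\lambda_k^{-1/2}\ \text{w.h.p.}$$
It follows that $\operatorname{cov}(w_k)=I+O_P(n^{-1/2})$ and
$$\operatorname{cov}(y_k,w_k)=A_kA_k^\top W_k+\operatorname{cov}(e_k)W_k=A_k+O_P(s_kn^{-1/2}).$$
This proves the bound on $L_k$.

The eigenvalues $1\pm\rho_\ell$ of $\Omega$ lie in $\{0\}\cup[1/\kappa,2]$. Those of $\widehat\Omega$ lie in $[0,n^{-1/4})\cup[1/(2\kappa),2]$ w.h.p. On the latter set the thresholded square root has a bounded Lipschitz constant, so (F1) gives the bound on $\widetilde Z$.

Finally, put $L'=A_k(W_k^\top A_k)^{-1}$. By optimality of the regression,
$$\operatorname{cov}(\psi_k)\preceq\operatorname{cov}(y_k-L'w_k)=\operatorname{cov}\{(I-L'W_k^\top)e_k\}\preceq KI\quad\text{w.h.p.}\qquad∎$$

From now on we condition on folds 1 and 2. We work on the event, of probability tending to one, on which $\|\operatorname{cov}(\psi_k)\|_2$, $\|\operatorname{cov}(w_k)\|_2$ and $\|L_k\|_F/s_k$ are at most $K$. Let $S_k^{(\nu)}=I+O_P(n^{-1/2})$ be the sample second moment of $w_k$ on fold $\nu$. Then
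$$\widehat L_k^{(\nu)}=L_k+n_0^{-1/2}G_k^{(\nu)}(S_k^{(\nu)})^{-1},\qquad G_k^{(\nu)}=n_0^{-1/2}\sum_{\text{fold }\nu}\psi_kw_k^\top. \tag{A4}$$
The matrices $G_k^{(\nu)}$ are centered and i.i.d. over $\nu$. Every linear form in $y_k$ has sub-Gaussian norm at most $K$ times its standard deviation. So the entries of $\psi_kw_k^\top$ have bounded sub-exponential norms, and Cauchy–Schwarz gives
$$\operatorname{cov}(\operatorname{vec}G_k^{(\nu)})\preceq KI. \tag{A5}$$

To prove the theorem, we may take $P=I$ after padding and permuting. Put $\Delta_k^{(\nu)}=(\widehat L_k^{(\nu)}-L_k)/s_k$. By (A5) and independence, the inner product of a column of $G_k^{(3)}$ and a column of $G_l^{(4)}$ has second moment at most $K\sqrt{p_kp_l}\lesssim\lambda_k\lambda_l$. Hence
$$\Delta_k^{(3)\top}\Delta_l^{(4)}=O_P(n^{-1}),\qquad\Pi\Delta_k^{(\nu)}=O_P(n^{-1/2}) \tag{A6}$$
for any projection $\Pi$ of bounded rank determined by folds 1 and 2. Together with Lemma A4, this gives $\tilde s_k/s_k=1+O_P(n^{-1/2})$.

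Let $\bar N$ consist of the first $r$ columns of $L_1/s_1$ and of $L_2/s_2$. Let $\Delta^{(\nu)}$ consist of the corresponding columns of $\Delta_1^{(\nu)}$ and $\Delta_2^{(\nu)}$. Define
$$N'=\big\{\bar N+\tfrac12\Pi(\bar N)(\Delta^{(3)}+\Delta^{(4)})\big\}\operatorname{diag}\{(s_1/\tilde s_1)I_r,\ (s_2/\tilde s_2)I_r\}.$$
Then $N'=[B_1/s_1,B_2/s_2]+O_P(n^{-1/2})$.

The matrix $N'^\top N'$ and the symmetrization of $\widehat N^{(3)\top}\widehat N^{(4)}$ have the same terms of degree zero and one in the $\Delta^{(\nu)}$. By (A6), they differ by $O_P(n^{-1})$. By (F1), $\widetilde N=(N'^\top N')^{1/2}+O_P(n^{-1/2})$. The polar decomposition of $N'$ now provides a matrix $O$ with orthonormal columns such that
$$O\widetilde N=[B_1/s_1,B_2/s_2]+O_P(n^{-1/2}).$$
Since $\tilde\tau(P)=\mathcal T(O\widetilde N,\widetilde Z)$, Lemmas A1, A2 and A4 complete the proof. ∎

### A.4 Proof of Theorem 3

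We keep the conditioning of Section A.3 and omit the index $k$. Let $\mu_j$ be the first $r$ entries of row $j$ of $\sqrt{n_0}\,L$, and let $G_j^{(\nu)}$ be row $j$ of $G^{(\nu)}$. The events
$$\mathcal E_\nu=\{\|(S^{(\nu)})^{-1}-I\|_2\le n_0^{-1/4}\}$$
hold w.h.p. In Steps 1 and 2 we also condition on fold 5, fix a group $J$, and put $b_j=\mu_j-o$.

*Step 1: the characteristic function.* Let $X$ be $n_0^{-1/2}$ times a sum of $n_0$ i.i.d. centered complex variables with sub-exponential norm at most $KT$. Since $T\lesssim\sqrt{\log n}$, a third-order Taylor bound for each factor gives
$$Ee^X=\exp\{EX^2/2+O(T^3/\sqrt n)\}. \tag{A7}$$

Fix $\|t\|\le T$. Let $u_j^{(\nu)}$ be the inner product of $t$ with the first $r$ entries of $G_j^{(\nu)}$, and put $\sigma_{jl}=Eu_j^{(3)}u_l^{(3)}$. Define
$$X_j=\mathrm i(\omega u_j^{(3)}+\bar\omega u_j^{(4)}),\qquad\phi^\circ(t)=\frac1m\sum_{j\in J}e^{\mathrm it^\top b_j+X_j}.$$
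Since $\omega^2+\bar\omega^2=0$ and $2|\omega|^2=1$, we have $EX_j^2=0$ and $EX_j\bar X_l=\sigma_{jl}$. Applying (A7) to $X_j$, $\bar X_l$ and $X_j+\bar X_l$ gives
$$\big|E(e^{X_j}-1)\overline{(e^{X_l}-1)}\big|\le e^{KT^2}(|\sigma_{jl}|+n^{-1/2}).$$
By (A5), the matrix $(\sigma_{jl})_{j,l\in J}$ has spectral norm at most $KT^2$. Thus $m^{-2}\sum_{j,l}|\sigma_{jl}|\le KT^2m^{-1/2}$, and
$$E|\phi^\circ(t)-\phi_b(t)|^2\le e^{KT^2}(m\wedge n_0)^{-1/2}.$$

On $\mathcal E_3\cap\mathcal E_4$, equation (A4) and $\omega+\bar\omega=1$ give
$$\sup_{\|t\|\le T}|\hat\phi(t)-\phi^\circ(t)|\le\frac{Tn_0^{-1/4}}m\sum_{j\in J}v_je^{2Tv_j},\qquad v_j=\|G_j^{(3)}\|+\|G_j^{(4)}\|.$$
By the real case of (A7), the right side has expectation at most $n_0^{-1/4}e^{KT^2}$. Absorbing powers of $T$ into the exponential, we obtain
$$T^{2+r/2}\,E\,\mathbf 1_{\mathcal E_3\cap\mathcal E_4}\|\hat\phi-\phi_b\|_{L^2(\|t\|\le T)}\le e^{K_0T^2}(m\wedge n_0)^{-1/4},$$
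where $K_0\ge1$ does not depend on $c_0\le1$. For $c_0\le1/(8K_0)$ the right side is $O(T^{-2})$. Hence
$$E\,\mathbf 1_{\mathcal E_3\cap\mathcal E_4}H(b)\lesssim\frac1{mT^2}\sum_{j\in J}(1+\|b_j\|^4). \tag{A8}$$

*Step 2: one group.* Let $\zeta\in\mathbb R^r$ have a Schwartz density whose Fourier transform is supported in the unit ball. The normalized square of the Fourier transform of a smooth even bump of small support is such a density. Convolve the empirical measures of $\check b$ and $b$ with the law of $\zeta/T$, and let $f$ be the difference of the two resulting densities.

Each convolution moves its measure by $O(1/T)$ in the Wasserstein distance $W_2$. Any two probability measures satisfy $W_2^2(\alpha,\beta)\le2\int\|x\|^2\,d|\alpha-\beta|$ [20, Theorem 6.15]. Between two uniform measures on $m$ points, $W_2$ is attained by a permutation. Therefore
$$\min_\pi\frac1m\sum_{j\in J}\|\check b_{\pi(j)}-b_j\|^2\lesssim T^{-2}+\int\|x\|^2|f|\lesssim T^{-2}+T^{2+r/2}\|f\|_{L^2}+T^{-2}\int\|x\|^4|f|,$$
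where we split the integral at $\|x\|=T$. By Plancherel's theorem, $\|f\|_{L^2}\lesssim\|\phi_{\check b}-\phi_b\|_{L^2(\|t\|\le T)}$. The right side is thus at most a constant times
$$T^{-2}+H(\check b)+H(b)\le T^{-2}+2H(b). \tag{A9}$$

*Step 3: all groups.* Let $T_j$ be the value of $T$ for the group containing $j$. On $\mathcal E_5$ we have $\|b_j\|\le\sqrt r+2\|G_j^{(5)}\|$, which has a bounded eighth moment. By (A8), (A9) and Cauchy–Schwarz,
$$E\,\mathbf 1_{\mathcal E_3\cap\mathcal E_4\cap\mathcal E_5}\min_\pi\frac1p\sum_{j\le p}\|\check\mu_{\pi(j)}-\mu_j\|^2\lesssim\Big(E\,\mathbf 1_{\mathcal E_5}\frac1p\sum_{j\le p}T_j^{-4}\Big)^{1/2}. \tag{A10}$$

Put $q=p\epsilon^r$. We claim that (A10) is $O\{1/\log(e+n\wedge q)\}$. This is trivial for $q<e$, so let $q\ge e$. There are three kinds of indices.

- We have $E\,\mathbf 1_{\mathcal E_5}p^{-1}\sum_j\|\hat\mu_j^{(5)}\|^2\lesssim\epsilon^{-2}$. So, on $\mathcal E_5$, the expected fraction of the points $\hat\mu_j^{(5)}$ outside the ball of radius $\epsilon^{-1}q^{1/(4r)}$ is $O(q^{-1/(2r)})$.
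- Since $\epsilon\lesssim1$, this ball meets $O(\epsilon^{-r}q^{1/4})$ cubes. Those with fewer than $\sqrt q$ points contain a fraction $O(q^{-1/4})$ of all indices.
- Every remaining index has $T_j^2\gtrsim\log(e+n\wedge q)$.

Since $T_j\ge1$ for all $j$, the claim follows.

*Step 4: conclusion.* We have $p_k/(n_0\tilde s_k^2)=O_P(\epsilon_k^2)$ and $\tilde s_k/s_k=1+O_P(n^{-1/2})$. Step 3 and Lemma A4 therefore provide permutation matrices $P_k$ with
$$\|P_k\check N_k-B_k/s_k\|_F=O_P(\eta),$$
where $P_2$ fixes the padded rows. For every $P$,
$$P_1[\check N_1,\ P\check N_2]=[P_1\check N_1,\ (P_1PP_2^\top)P_2\check N_2].$$
Neither $\check\tau$ nor $\check F$ changes when the rows of both blocks are permuted together. So (6), Lemma A2 and (F2) give (7).

The map $P\mapsto P_1PP_2^\top$ is a bijection of $\mathcal P$. Hence (7) gives the claim about maxima. It also gives $\operatorname{gap}(P_1\check PP_2^\top)=O_P(\eta)$, and with it the bound on $\mathcal L_\tau$. ∎

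### A.5 Proof of Theorem 4

*Step 1: a family of models.* Reserve the last few rows for disjoint sets $I_\ell$ with $|I_\ell|=\ell$, for $2\le\ell\le r_1\vee r_2$. Let $m$ be the largest even integer such that the first $2m$ rows avoid these sets. Then $p-2m=O(1)$. For $t\in\mathbb R^m$, put $\bar t_i=m^{-1}\sum_j|t_j|^i$ and
$$u=\frac{(1+t_1,1-t_1,\dots,1+t_m,1-t_m,0,\dots,0)^\top}{\sqrt{2m(1+\bar t_2)}},\qquad v=\frac{\mathbf 1_{\{1,\dots,m\}}}{\sqrt m}.$$
Define
$$x_1=\sqrt{\lambda(1+\bar t_2)}\,uz_{11}+\sum_{\ell=2}^{r_1}\sqrt{\lambda/\ell}\,\mathbf 1_{I_\ell}z_{1\ell},\qquad x_2=\sqrt\lambda\,vz_{21}+\sum_{\ell=2}^{r_2}\sqrt{\lambda/\ell}\,\mathbf 1_{I_\ell}z_{2\ell}.$$
The factors are standard Gaussian, with $\operatorname{corr}(z_{1\ell},z_{2\ell})=\rho\in[1/4,3/4]$ for $\ell\le r$ and all other correlations zero. We keep $\bar t_2$ below a small constant, so that the model lies in $\mathcal G$.

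Let $\gamma(P)=u^\top Pv$. Uniformly in $P$,
$$\gamma(P)=2^{-1/2}+O(\bar t_2^{1/2}+1/p)\in[0.6,0.8].$$
Moreover, $\gamma(I)=\{2(1+\bar t_2)\}^{-1/2}$. The $m$ largest entries of $u$ are proportional to the numbers $1+|t_j|$, so
$$\gamma_*:=\max_P\gamma(P)=(1+\bar t_1)\,\gamma(I). \tag{A11}$$

Call $P$ admissible if it preserves each of $I_2,\dots,I_r$. In that case $Q_1^\top PQ_2=\operatorname{diag}\{\gamma(P),1,\dots,1\}$ in the natural bases. The maximum in (A11) is attained by an admissible $P$.

For general $P$, the lower right $(r-1)\times(r-1)$ block takes only finitely many values. Its squared Frobenius norm equals $r-1$ only if $P$ is admissible, because the sets $I_\ell$ have distinct sizes. The off-diagonal blocks are $O(\bar t_2^{1/2}+p^{-1/2})$. Consequently, inadmissible $P$ have $\operatorname{gap}(P)\ge c_1>0$, and admissible $P$ have $\operatorname{gap}(P)\ge\gamma_*-\gamma(P)$.

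Let $P$ be admissible, and let $\mathbf z\in\mathbb R^n$ be the sample of $z_{11}+z_{21}$. By (1), setting the rows $I_2,\dots,I_r$ of $C(P)$ to zero leaves
$$\beta\,a\{\gamma(P)\}\,a(\rho)\,(u+Pv)\mathbf z^\top,\qquad\beta=\frac12\Big\{\sqrt{\frac{1+\bar t_2}{r_1+\bar t_2}}+\frac1{\sqrt{r_2}}\Big\}.$$
Writing $\beta_0$ for the value of $\beta$ at $t=0$, we also have
$$\tau(P)=\beta_0^2\,h(\rho)\,[h\{\gamma(P)\}+r-1]+O(\bar t_2). \tag{A12}$$

We reveal all factors to the estimator, which can only help it. Let $\bar w$ be $\bar C\mathbf z/\|\mathbf z\|^2$ with the rows $I_2,\dots,I_r$ set to zero. The event $\|\mathbf z\|^2\ge n$ holds w.h.p. On this event, if either loss in (i) is at most $x<c_1$, then
$$\|\bar w-\beta a(\gamma_0)a(\rho)(u+Pv)\|\lesssim x\quad\text{for some }P\text{ with }|\gamma(P)-\gamma_0|\le x. \tag{A13}$$
Here $\gamma_0=\gamma(I)$ for the first loss and $\gamma_0=\gamma_*$ for the second.

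Given the factors, the likelihood depends on $t$ only through independent observations
$$N(t_j,\sigma^2),\quad j\le m,\qquad\sigma^2=m/(\lambda\|\mathbf z_{11}\|^2), \tag{A14}$$
where $\mathbf z_{11}$ is the sample of $z_{11}$. We have $\sigma\ge\epsilon/2$ w.h.p.

*Step 2: the terms $n^{-1/2}$.* Take $t=0$, and let $\rho$ equal $1/2$ or $1/2+c_2n^{-1/2}$. The two joint laws of factors and data have Kullback–Leibler divergence $O(c_2^2)$. For small $c_2$, their total variation distance is at most $1/2$.

Both $a$ and $h$ have positive derivative at $1/2$. By (A12) and (A13), a loss below $cn^{-1/2}$ in any of (i)–(iii) would identify $\rho$ from $\bar\tau$ or from $\|\bar w\|$. Under one of the two laws this must fail with probability at least $1/4-o(1)$.

*Step 3: the term $\epsilon$, and part (iv).* Take $\rho=1/2$ and $t_j=\pm c_3\epsilon$, with independent uniform signs and a small $c_3\le1/2$. The numbers $\beta$, $\gamma(I)$ and $\gamma_*$ do not depend on the signs. When $\sigma\ge\epsilon/2$, (A14) shows that any rule mistakes each sign with probability at least $P\{N(0,1)>1\}>0.15$. So it mistakes at least a tenth of the signs with probability at least $0.05-o(1)$.

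Entry $2j-1$ of $u+Pv$ takes one of four known values. These are separated by at least $c\epsilon/\sqrt m$, and each determines the sign of $t_j$. Under (A13), rounding the rescaled $\bar w$ to these values mistakes a fraction $O(x^2/\epsilon^2)$ of the signs. Hence the loss is at least $c\epsilon$ with probability at least $0.04$ under the prior, and therefore under some model. Together with Step 2, this proves (i).

If $\operatorname{gap}(P)=0$, then $Pv$ is supported on the entries proportional to $1+|t_j|$. Only two of the four values can then occur, and they differ by at least $m^{-1/2}$. The same rounding mistakes a fraction $O(x^2)$ of the signs, which proves (iv).

*Step 4: the term $\epsilon/\sqrt{\log p}$.* Let $\pi_0$ be an even Schwartz density on $\mathbb R$ with $\pi_0(0)>0$ and Fourier transform supported in $[-1,1]$. The function $|x|\pi_0(x)$ is not differentiable at zero, so its Fourier transform is not compactly supported. Choose $\omega_0\ge2$ with $\int|x|\pi_0(x)\cos(\omega_0x)\,dx\ne0$, and put
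$$\pi_1(x)=\pi_0(x)\{1+\cos(\omega_0x)\}.$$
Then $\pi_1$ is a density, and the characteristic functions of $\pi_0$ and $\pi_1$ agree on $[-1,1]$. Their first absolute moments $m_0$ and $m_1$ differ.

Let $s^2=6\log p$ and $f=(\pi_0-\pi_1)*N(0,s^2)$. Fourier inversion gives $\|f\|_\infty\le e^{-s^2/2}=p^{-3}$. Chebyshev's inequality gives $\int_{|x|>p}|f|\lesssim s^2/p^2$. Hence $\|f\|_{L^1}=o(1/p)$.

Take $\rho=1/2$ and $\alpha=\epsilon/(2s)$, which tends to zero. Under prior $i\in\{0,1\}$, draw the $t_j/\alpha$ independently from $\pi_i$. We have $\sigma/\alpha\ge s$ w.h.p., and additional Gaussian noise cannot increase total variation. By (A14), the two marginal laws of the factors and data are therefore at total variation distance at most $m\|f\|_{L^1}+o(1)=o(1)$.

Under prior $i$, we have $\bar t_1=\alpha\{m_i+o_P(1)\}$ and $\bar t_2=O_P(\alpha^2)$. In particular, the model belongs to $\mathcal G$ and Step 1 applies w.h.p. By (A11) and (A12), the inequality $\mathcal L_\tau(\bar\tau)\le c\alpha$ implies
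$$|\bar\tau-\tau_0-c_4\alpha m_i|\le Kc\alpha+o_P(\alpha),$$
where $\tau_0$ and $c_4>0$ do not depend on $i$. For small $c$, these intervals around the two centers are disjoint. Under one of the priors, the inequality therefore fails with probability at least $1/2-o(1)$. Together with Step 2, this proves (iii). ∎
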